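# Staggered Maintenance under Condition-Based Production: Sharp Loss Rates and Asymptotically Optimal Schedules

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Several stochastically deteriorating systems serve one demand. Production rates can be changed at any time, but each system is maintained on a fixed calendar, once per common interval. We ask whether the systems should be maintained together and, if not, how their maintenance moments should be spaced. We use the multi-system model of Drent, Drent, and Arts (2024), with known base rates, a linear penalty on unmet demand, no reward for surplus, fixed preventive and corrective costs, and no shared set-up cost.

**Methodology/Results:** Suppose that deterioration is a smooth function of the production rate with positive curvature. Suppose also that, without randomness, it is optimal to meet all demand and every system has spare capacity. We let the number $\xi$ of deterioration levels grow while mean lifetimes stay fixed. With the interval and the production policy both optimized, the cost of randomness is of order $\xi^{-1/2}$ under synchronized maintenance and of order $\xi^{-2/3}$ under every fixed staggered schedule. We determine both leading constants. The second depends on the schedule only through a weighted variance of the systems' ages, which gives an asymptotically optimal schedule in closed form. Two maintenance moments per interval come within a factor $(4/3)^{1/3}$ of the optimal constant, and this factor is tight. For identical systems with linear deterioration, each able to carry the demand alone and costly enough to repair, equal spacing is best and synchronization is worst for every $\xi\ge2$.

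**Managerial Implications:** Staggering lets a fleet carry unused life from one interval into the next. In the asymptotic regime, two groups of systems capture nearly all of this benefit.

## 1. Introduction

Condition-based production uses the production rate to steer a system's deterioration toward a maintenance moment that cannot be moved. Drent et al. (2024) characterize the optimal policy for one system with Poisson deterioration and show how to optimize its maintenance interval. In their Appendix B, several systems share a demand and are all maintained at the same moment. Their experiments show the optimal policy shifting load so that the systems deteriorate in step.

A fleet has a tactical decision that a single system lacks, namely the position of each system's maintenance moment within the interval. At first sight this decision is irrelevant. Maintenance is instantaneous, its cost is charged per system, and shifting a calendar does not change how often a system is maintained. With deterministic deterioration, all schedules indeed have the same optimal cost.

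Randomness changes this. When all systems are maintained together, any life left in the fleet is thrown away at that moment. When the moments differ, the decision maker (DM) can use up the spare life of the next system to be maintained while resting the others. Good luck in one interval then covers bad luck in a later one. This storage is not free, because it requires unequal loads, and unequal loads waste life when deterioration is convex in the load. We solve this trade-off to leading order as lifetimes become concentrated.

Our contributions are as follows. The first three hold under Assumption 1 below, as $\xi\to\infty$.

1. We show that staggering changes the order of the loss from randomness, from $\xi^{-1/2}$ to $\xi^{-2/3}$, and we find both constants. The systems may differ from each other. The lower bounds cover all intervals and all non-anticipating production policies.
2. We give an explicit production policy that attains the staggered constant. It shifts load to the older systems when the fleet has worn less than planned, and to the younger systems when it has worn more.
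3. We find the best schedule in closed form. For every fleet, two groups maintained half an interval apart are asymptotically within 10.1% of the smallest loss.
4. For identical systems with linear deterioration, ample capacity, and sufficiently costly failures, we identify a best and a worst schedule without taking any limit.

We review related work in §2 and formulate the problem in §3. The main results are in §4, linear deterioration is treated in §5, and §6 concludes. Appendix A contains the proofs.

## 2. Literature Review

Condition-based production was introduced by uit het Broek et al. (2020), whose analytical results concern deterministic deterioration. Drent et al. (2024) supply the theory for Poisson deterioration of one system. Their treatment of several systems is numerical and assumes a common maintenance moment.

Load sharing between deteriorating systems has also been studied with flexible maintenance. The closest observation to ours is by uit het Broek et al. (2021). They solve a two-unit model with condition-based maintenance numerically, and find that maintenance alternates between the units when the set-up cost is low. Ashizawa and Lu (2022) study a related two-unit model. Hao et al. (2017) adjust workloads to keep failures from overlapping, and Altinpulluk et al. (2023) plan fleet production and maintenance by robust optimization. Staggering residual flight hours is established practice in aviation, where it protects availability and spreads the maintenance workload (Kozanidis 2009). Our model has neither maintenance downtime nor a limit on maintenance capacity. We know of no earlier result that determines how the phases of a fixed calendar affect the optimally controlled loss.

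Methodologically, we draw on revenue management and diffusion control. Re-solving heuristics for dynamic pricing spread accumulated noise over the remaining time (Jasin 2014, Wang and Wang 2022), and one term of our policy does the same. Kim and Randhawa (2018) obtain an improvement from square-root to cube-root order by making prices in a queue dynamic. Here both sides of the comparison use optimal dynamic control, and only the calendar differs. The diffusion with quadratic drift behind our constant is familiar from random Schrödinger operators (Halperin 1965). Our averaging arguments use perturbed test functions (Kushner 1984).

## 3. Problem Formulation

There are $N\ge2$ systems, all new at time zero. System $i$ has deterioration level $Y_i(t)\in\{0,\dots,\xi\}$ and production rate $s_i(t)\in[0,\bar s]$. Shocks raise $Y_i$ by one and arrive with intensity $\xi f_i(s_i)$. Different systems have no simultaneous shocks. At level $\xi$ a system has failed and must be off.

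Thus the base rates are proportional to $\xi$, with the constants of proportionality absorbed into the $f_i$. At a constant rate $s$, a lifetime has mean $1/f_i(s)$ and coefficient of variation $\xi^{-1/2}$.

System $i$ is restored to level zero at the times $(\theta_i+k)T$, $k\in\mathbb Z$. We call $T$ the *interval*, $\omega=1/T$ the *frequency*, and $\theta\in[0,1)^N$ the *schedule*. A schedule is *synchronized* if all $\theta_i$ are equal, and *staggered* otherwise. Maintaining system $i$ costs $c_i>0$, plus $\kappa_i\ge0$ if it has failed. Put $c=\sum_i c_i$.

The demand rate is $D>0$. The surplus rate is $S=\sum_i s_i-D$, and unmet demand costs $pS^-$ per unit time, where $p>0$ and $x^-=\max(-x,0)$. Policies are non-anticipating and may be randomized. Let $C_\xi(T,\theta)$ be the infimum over policies of the long-run expected cost per unit time, defined as a limit superior.

Let $q_i$ be the inverse of $f_i$, extended by $\bar s$ beyond $f_i(\bar s)$, and let $Q=\sum_i q_i$. Then $q_i(\omega)$ is the constant rate that uses one mean lifetime per interval. Except in §5, we assume the following.

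**Assumption 1.**

(i) Each $f_i$ is continuous with $f_i(0)=0$. On $(0,\bar s)$ it is three times continuously differentiable, with $f_i'>0$ and $f_i''>0$.

(ii) There is an $\omega_0\in(0,\min_i f_i(\bar s))$ with $Q(\omega_0)=D$, and $\rho:=c/(pQ'(\omega_0))<1$.

Part (ii) says that, without randomness, it pays to meet all demand, and that no system then runs at full capacity. Both examples in Appendix B of Drent et al. (2024) satisfy the assumption.

**Lemma 1.** *There is a constant $c_*>0$ such that, for all $\xi$, $T$, and $\theta$,*
$$C_\xi(T,\theta)\ \ge\ c\omega+p(D-Q(\omega))^+\ \ge\ c\omega_0+c_*|\omega-\omega_0|.$$

The value $c\omega_0$ is the optimal cost of the deterministic model under any schedule. We study the *loss from randomness*,
$$\mathcal L_\xi(\theta)=\inf_{T>0}C_\xi(T,\theta)-c\omega_0 .$$
The results involve the constants
$$\sigma^2=\omega_0\sum_i q_i'(\omega_0)^2,\qquad w_i=\frac{q_i'(\omega_0)^2}{-q_i''(\omega_0)},\qquad W=\sum_i w_i,\qquad \alpha_i=\frac{w_i}{W}.$$
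The weight $w_i$ measures how cheaply system $i$ absorbs a change in load. If all $f_i$ are multiples of the same power of $s$, then $\alpha_i$ is system $i$'s share of the demand.

We now introduce the coordinates used in the analysis. The *relative age* $A_i(t)$ is the fractional part of $\omega t-\theta_i$. For $\omega$ near $\omega_0$, put $b_i=q_i'(\omega)$ and
$$R_i=b_i\Big(A_i-\frac{Y_i}{\xi}\Big),\qquad Z=\sum_iR_i,\qquad y_i=b_i\big(f_i(s_i)-\omega\big),\qquad \mu=Q(\omega)-D .$$
The *reserve* $R_i$ is the life that system $i$ has saved relative to plan, in units of output. The control $y_i$ is the rate at which this reserve is spent. Define
$$\Gamma_i(x)=q_i(\omega)+x-q_i(\omega+x/b_i),\qquad \Gamma=\sum_i\Gamma_i(y_i).$$
Thus $\Gamma$ is the output wasted by departing from the planned rates.

**Lemma 2.** *Uniformly over policies, schedules, and $\omega$ near $\omega_0$, the following hold.*

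(i) *The processes $R_i$ and $y_i$ are bounded, and*
$$dR_i=-y_i\,dt+dM_i-dU_i,\qquad \sum_i y_i=S+\Gamma-\mu. \tag{1}$$
*Here $M_i$ is a martingale with jumps $-b_i/\xi$. The process $U_i$ changes only when system $i$ is maintained, and then increases by $R_i(t-)\ge0$.*

(ii) *The predictable variation of $M=\sum_iM_i$ grows at rate $\xi^{-1}\big(\sigma^2+O(|y|+|\mu|)\big)$.*

(iii) *For some $c_0>0$ and every feasible value $x$ of $y_i$,*
$$\Gamma_i(x)\ge c_0x^2,\qquad \Gamma_i(x)=\frac{x^2}{2w_i}+O(|x|^3+|\mu|x^2).$$

(iv) *We have $c(\omega-\omega_0)=p\rho\mu+O(\mu^2)$.*

We write $U=\sum_iU_i$ for the total reserve discarded at maintenance moments.

## 4. Convex Deterioration: Analytical Results

We first determine the loss under synchronized maintenance and then under staggered maintenance. We then optimize the schedule.

### 4.1. Synchronized Maintenance

Let $\Phi$ be the standard normal distribution function.

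**Theorem 1.** *Under Assumption 1, every synchronized schedule satisfies*
$$\lim_{\xi\to\infty}\xi^{1/2}\mathcal L_\xi(\theta)=p\,\sigma\sqrt{\omega_0}\;\Phi'\big(\Phi^{-1}(\rho)\big).$$

This is a newsvendor cost. Load sharing pools the systems' luck within an interval. It cannot prevent the pooled life from either running out or being discarded at the end of that interval.

### 4.2. Staggered Maintenance

Define the centered ages and their weighted variance by
$$u_i(t)=A_i(t)-\sum_j\alpha_jA_j(t),\qquad v(t)=\sum_i\alpha_iu_i(t)^2=\sum_{i<j}\alpha_i\alpha_j(A_i-A_j)^2 .$$
Let $d_{ij}=|\theta_i-\theta_j|$. The difference $|A_i-A_j|$ equals $d_{ij}$ for a fraction $1-d_{ij}$ of the time, and $1-d_{ij}$ otherwise. The time average of $v$ is therefore
$$V(\theta)=\sum_{i<j}\alpha_i\alpha_j\,d_{ij}(1-d_{ij}).$$
It is positive exactly when $\theta$ is staggered.

We also need a function that does not depend on the model. For $m,z\in\mathbb R$, let
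$$I_m(z)=\int_0^\infty\exp\Big(mx-\frac{(z+x)^3-z^3}{3}\Big)dx,\qquad \eta(m)=\frac1{\max_zI_m(z)},$$
and put
$$\Psi(\rho)=\min_{m\in\mathbb R}\{\rho m+\eta(m)\}.$$

**Lemma 3.** *The function $I_m$ attains its maximum at $a=-\sqrt{m+\eta(m)}$. Define $\phi=1$ on $(-\infty,a]$ and $\phi=\eta(m)I_m$ on $[a,\infty)$. Then $0<\phi\le1$, and $\phi'$ is bounded and Lipschitz, uniformly for $m$ in bounded sets. Moreover,*
$$(z^2-m)\phi(z)-\phi'(z)=\eta(m)+(z^2-a^2)\mathbf 1\{z<a\}\ \ge\ \eta(m). \tag{2}$$
*For $0<\rho<1$, the minimum defining $\Psi(\rho)$ is attained and positive.*

The next theorem is our main result.

**Theorem 2.** *Under Assumption 1, every fixed staggered schedule satisfies*
$$\lim_{\xi\to\infty}\xi^{2/3}\mathcal L_\xi(\theta)=\frac{K}{V(\theta)^{1/3}},\qquad\text{where}\quad K=\frac p2\,\Psi(\rho)\Big(\frac{\omega_0^2\sigma^4}{W}\Big)^{1/3}.$$

The following informal argument explains the result. Write $V=V(\theta)$. To keep a reserve $Z$, the DM must keep passing it from old systems to young ones. The cheapest way to do so wastes output at the average rate $hZ^2$, where
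$$h=\frac{\omega_0^2}{2WV}.$$
The waste is paid out of the reserve itself. So $Z$ behaves like a diffusion with drift $\mu-hZ^2$ and variance rate $\sigma^2/\xi$, which the DM pushes upward by leaving demand unmet. Drift and noise balance when $Z$ is of order $\delta$, and the shortfall rate is then of order $\varepsilon$, where
$$\delta=\Big(\frac{\sigma^2}{2h\xi}\Big)^{1/3},\qquad \varepsilon=h\delta^2=\frac{\sigma^2}{2\xi\delta}. \tag{3}$$
When $\mu=m\varepsilon$, the best rule is to shed demand at the barrier $Z=a\delta$, which gives shortfall rate $\varepsilon\eta(m)$. Adding the maintenance cost and optimizing $m$ gives $p\varepsilon\Psi(\rho)=KV^{-1/3}\xi^{-2/3}$.

The proof works directly with the Poisson model and consists of the two propositions below. The first is a lower bound that is uniform in the schedule.

**Proposition 1.** *For every $V>0$,*
$$\liminf_{\xi\to\infty}\ \xi^{2/3}\inf_{\theta:\,V(\theta)\le V}\mathcal L_\xi(\theta)\ \ge\ KV^{-1/3}.$$

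We next describe a policy that attains this bound. Fix a staggered $\theta$ and put $V=V(\theta)$. Let $m$ attain $\Psi(\rho)$, and choose $T$ so that $\mu=m\varepsilon$.

The target share of the reserve held by system $i$ is
$$\pi_i(t)=-\frac{\omega\alpha_i}{V}\int_{\theta_iT}^{t}u_i(t')\,dt' .$$
Put $\Lambda=(\log\xi)^2$ and $\nu=\xi^{-7/10}$. Let $\tau(t)$ be $\xi^{-1/2}$ plus the time until the next maintenance moment of any system after $t$. Define
$$z=\frac{Z-N\nu}{\delta},\qquad e_i=R_i-\nu-\pi_i\delta z,\qquad \ell=\varepsilon\Lambda^3\mathbf 1\{z<a\},\qquad \beta=\varepsilon\Big(m-\frac{v}{V}z^2\Big)+\ell .$$
The feedback rule is $s_i=q_i(\omega+y_i/b_i)$, with
$$y_i=\frac{\omega\alpha_iu_i}{V}\,\delta z-\pi_i\beta+\frac{e_i}{\tau}. \tag{4}$$
The first term moves load between old and young systems. The second matches total output to demand to leading order, except for a deliberate shortfall $\ell$ below the barrier. The third removes tracking errors before each maintenance moment.

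The *reserve policy* applies this rule in consecutive blocks of $\xi+1$ intervals, each starting when system 1 is maintained.

- During the first interval of a block, system $i$ runs at rate $q_i(\omega)$, but is off while at level $\xi-1$.
- During the other $\xi$ intervals, the DM uses (4).
- If, during those intervals, $|z|\ge2\Lambda$, or $|e|/\tau\ge\xi^{-1/5}$, or some system is at level $\xi-1$, then the block is *aborted*. All systems stay off until it ends.

For large $\xi$ the prescribed rates are feasible, and no system ever fails.

**Proposition 2.** *For a fixed staggered schedule, the reserve policy has long-run cost at most $c\omega_0+\big(KV(\theta)^{-1/3}+o(1)\big)\xi^{-2/3}$.*

Propositions 1 and 2 together prove Theorem 2.

### 4.3. The Asymptotically Optimal Schedule

Theorem 2 reduces the choice of schedule to maximizing $V(\theta)$. Put
$$V^*=\frac1{12}\Big(1-\sum_i\alpha_i^3\Big).$$

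**Theorem 3.** *Under Assumption 1,*
$$\lim_{\xi\to\infty}\xi^{2/3}\inf_\theta\mathcal L_\xi(\theta)=K\,(V^*)^{-1/3}.$$
*A fixed schedule attains this constant if and only if, going around the interval, the gap from each system $i$ to the next system $j$ is $(\alpha_i+\alpha_j)T/2$. The order of the systems is arbitrary.*

In words, each system receives a slot of length $\alpha_iT$ and is maintained in the middle of it. Identical systems are spaced equally.

This schedule needs $N$ separate visits per interval. Two visits are almost as good.

**Corollary 1.** *Under Assumption 1, every fleet can be split into two groups such that the schedule $\theta^{(2)}$ that maintains them half an interval apart satisfies*
$$\lim_{\xi\to\infty}\frac{\mathcal L_\xi(\theta^{(2)})}{\inf_\theta\mathcal L_\xi(\theta)}\le\Big(\frac43\Big)^{1/3}<1.101 .$$
*For three identical systems, no schedule with at most two maintenance moments per interval has a smaller limiting ratio.*

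The split is found greedily. Take the systems in decreasing order of $\alpha_i$ and add each to the group that is currently lighter.

## 5. Linear Deterioration: Results for Every Failure Level

When deterioration is linear in the load, moving reserve between systems wastes nothing. If one system can carry the whole demand, schedules can then be compared exactly. The proof uses the classical earliest-deadline rule (Glover 1967) and the squaring argument of Kingman (1962).

**Theorem 4.** *Replace Assumption 1 by the conditions $\xi\ge2$, $\bar s\ge D$, $\xi f_i(s)=\lambda s$, and $\kappa_i\ge p/\lambda$ for all $i$.*

(i) *For every $T$ and $\theta$, the following policy is optimal. Among the systems below level $\xi-1$, run the one whose maintenance comes first at rate $D$, and keep all other systems off.*

(ii) *For every $T$, the cost $C_\xi(T,\theta)$ is minimized by equal spacing and maximized by synchronization.*

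(iii) *Let $n=N(\xi-1)$ and $T=n/(\lambda D)$, so that mean usable life matches demand. Under the policy in (i), the long-run fraction of demand lost is $n^n\exp(-n)/n!$ with synchronization. With equal spacing it is at most $1/(2(N-1)(\xi-1))$.*

For ten systems with $\xi=10$, part (iii) gives a lost fraction of 4.2% with synchronization and at most 0.62% with equal spacing. The maintenance costs are the same.

## 6. Concluding Remarks

We asked how a fleet under condition-based production should place its planned maintenance moments. The placement has no effect in the deterministic model, but under Assumption 1 it determines the order of the loss from randomness. The relevant feature of a schedule is the average weighted variance of the systems' ages. This quantity gives the leading constant, the best spacing, and a tight guarantee for two groups.

The results have limits. For convex deterioration they are asymptotic, and the ratio of the two losses falls only as $\xi^{-1/6}$. We have not shown that staggering helps at every finite $\xi$ in that case. A set-up cost per visit favors grouping, and a fixed positive one would outweigh both losses for large $\xi$. We also assumed a common interval and known base rates.

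## Appendix A. Proofs of Statements

Constants in $O(\cdot)$ never depend on $\xi$. Throughout, $\Lambda=(\log\xi)^2$.

### A.1. Proof of Lemma 1

System $i$ receives at most $\xi(\omega H+2)$ shocks in $[0,H]$. The expected time average of $f_i(s_i)$ is therefore at most $\omega+2/H$. Since $q_i$ is concave and nondecreasing, the expected time average of $s_i$ is at most $q_i(\omega+2/H)$. Letting $H\to\infty$ gives the first inequality.

The middle expression is convex in $\omega$. Its one-sided derivatives at $\omega_0$ are $c-pQ'(\omega_0)<0$ and $c>0$. This gives the second inequality. ∎

### A.2. Proof of Lemma 2

Let $\mathcal N_i$ count the shocks to system $i$, and put
$$M_i(t)=b_i\Big(\int_0^tf_i(s_i)\,dt'-\frac{\mathcal N_i(t)}{\xi}\Big).$$
Between maintenance moments, $dR_i=b_i\omega\,dt-b_i\,d\mathcal N_i/\xi=-y_i\,dt+dM_i$. When system $i$ is maintained, $R_i$ drops from $b_i(1-Y_i(t-)/\xi)\ge0$ to zero. Also, $s_i=q_i(\omega)+y_i-\Gamma_i(y_i)$. This proves (i).

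The predictable variation of $M$ grows at rate $\xi^{-1}\sum_i(b_i^2\omega+b_iy_i)$. Since $Q'(\omega_0)>0$, we have $\omega-\omega_0=\mu/Q'(\omega_0)+O(\mu^2)$. These facts give (ii) and (iv).

The expansion in (iii) is Taylor's formula, and it gives the quadratic lower bound near zero. That bound extends to the bounded feasible range because $\Gamma_i$ is convex. ∎

### A.3. Proof of Theorem 1

We first record a bound on the fluctuations of $M_i$, which is also used in A.6.

**Lemma 4.** *Let $\omega$ be near $\omega_0$. Fix any policy and a time window of length at most $(\xi+1)T$. There is an event $\mathcal G$ of probability $1-O(\xi^{-2})$ on which, for all $i$ and all $t'<t$ in the window,*
$$|M_i(t)-M_i(t')|=O\big(\Lambda\sqrt{(t-t')/\xi}+\Lambda/\xi\big). \tag{5}$$

*Proof.* For $|x|\le\xi$, the exponential supermartingale of a counting process gives
$$\mathbb E\exp\big(x(M_i(t)-M_i(t'))\big)\le\exp\big(O(x^2(t-t')/\xi)\big).$$
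If $t-t'\ge1/\xi$, take $x=\pm\sqrt{\xi/(t-t')}$. The increment then exceeds $\Lambda\sqrt{(t-t')/\xi}$ in absolute value with probability $O(\exp(-\Lambda))$. Take a union bound over the $O(\xi^4)$ pairs in a grid of mesh $1/\xi$ covering the window.

For some constant $C$, the process $M_i(t)-Ct$ is nonincreasing. Hence $M_i(t)$ lies between its values at the adjacent grid points, up to $C/\xi$. This extends the bound to all times. ∎

We now prove the theorem. Under synchronization the fleet is renewed in every interval, so it suffices to consider $[0,T]$ with $\theta=0$.

We use the martingale central limit theorem (Ethier and Kurtz 1986, Theorem 7.1.4). Martingales that start at zero, have jumps bounded by constants tending to zero, and have continuous predictable variations converging in probability to a linear function, converge to a Brownian motion with that variance. By Lemma 2(ii), whenever $\mu\to0$ and $\mathbb E\int_0^T|y|\,dt\to0$, the variable $\sqrt\xi M(T)$ is asymptotically normal with mean zero and variance $\sigma^2/\omega_0$. Its second moment is bounded. If also $\sqrt\xi\mu\to x$, then
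$$\sqrt\xi\,\Big(\rho\mu+\omega\,\mathbb E(\mu T+M(T))^-\Big)\ \to\ \rho x+\mathbb E\big(x+\sigma\sqrt{\omega_0}\,G\big)^-, \tag{6}$$
where $G$ is standard normal. The right side is minimized at $x^*=-\sigma\sqrt{\omega_0}\,\Phi^{-1}(\rho)$, with value $\sigma\sqrt{\omega_0}\,\Phi'(\Phi^{-1}(\rho))$.

*Lower bound.* It suffices to consider intervals and policies with cost $c\omega_0+O(\xi^{-1/2})$. By Lemma 1, $\mu=O(\xi^{-1/2})$, so the expected shortfall is also $O(\xi^{-1/2})$. By (1),
$$0\le Z(T-)=\mu T+M(T)-\int_0^T(S+\Gamma)\,dt .$$
Taking expectations and using Lemma 2(iii) gives $\mathbb E\int_0^T|y|^2dt=O(\xi^{-1/2})$. The same inequality gives $\int_0^TS^-dt\ge(\mu T+M(T))^-$. Now apply (6) and Lemma 2(iv) along subsequences on which $\sqrt\xi\mu$ converges.

*Upper bound.* Choose $\mu=x^*\xi^{-1/2}$, and put $t_1=T-\xi^{-1/3}$ and $\nu_1=\xi^{-3/5}$. Until $t_1$, use $s_i=q_i(\omega_0)$, so that $S=0$ and $y=O(\xi^{-1/2})$. After $t_1$, use the constant controls
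$$y_i=\frac{R_i(t_1)-\nu_1}{T-t_1}.$$
Stop production if one of these is infeasible or a system reaches level $\xi-1$.

On $\mathcal G$, the reserves are $O(\Lambda\xi^{-1/2})$ until $t_1$. The later controls are therefore $O(\Lambda\xi^{-1/6})$ and feasible. The remaining life of system $i$ satisfies
$$b_i(1-Y_i/\xi)=R_i+b_i\omega(T-t).$$
Before $t_1$ this is at least $b_i\omega\xi^{-1/3}/2$. After $t_1$ it equals
$$\nu_1+(b_i\omega+y_i)(T-t)+O(\Lambda\xi^{-2/3})\ \ge\ \nu_1/2 .$$
So, for large $\xi$, production is not stopped on $\mathcal G$.

After $t_1$ the surplus $S$ is constant. By (1), on $\mathcal G$,
$$(T-t_1)S=\mu T+M(T)-Z(T-)-\int_0^T\Gamma\,dt=\mu T+M(T)+O(\nu_1).$$
The complement of $\mathcal G$ contributes $O(\xi^{-2})$ to the expected shortfall. Equation (6) and Lemma 2(iv) complete the proof. ∎

### A.4. Proof of Lemma 3

The integrand of $I_m$ equals
$$\exp(mx-x^3/12)\,\exp\big(-x(z+x/2)^2\big).$$
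The $k$th derivative in $z$ of the second factor is $O(x^{k/2})$, uniformly in $z$. Hence $I_m'$, $I_m''$, and $\partial_mI_m$ are bounded in $z$, uniformly for bounded $m$. By dominated convergence, $I_m(z)\to0$ as $|z|\to\infty$. So a maximizer $a$ exists, and $\eta$ is positive and continuous.

Writing $I_m(z)=\exp(z^3/3-mz)\int_z^\infty\exp(mx-x^3/3)\,dx$ shows that
$$I_m'=(z^2-m)I_m-1 .$$
The condition $I_m'(a)=0$ gives $a^2=m+\eta(m)$. Then $0\ge I_m''(a)=2aI_m(a)$ gives $a\le0$. The properties of $\phi$, including (2), follow.

Finally, $\eta(m)>0$ and $\eta(m)\ge-m$. For $0<\rho<1$, the function $\rho m+\eta(m)$ is therefore positive and tends to infinity as $|m|\to\infty$. ∎

### A.5. Proof of Proposition 1

Define $h$, $\delta$, and $\varepsilon$ as in §4.2, using the given $V$. Note that $1/\xi$ is of order $\delta^3$.

For a time window of length $H$, let $\langle X\rangle$ denote the expected time average of a process $X$. Let $\langle dU\rangle$ denote the expected increase of $U$, divided by $H$. For a function $\psi$, let $\|\psi\|$ be the largest of $\sup|\psi|$, $\sup|\psi'|$, and the Lipschitz constant of $\psi'$.

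Shocks change the reserves by $O(1/\xi)$ and arrive at rate $O(\xi)$. In Dynkin's formula for a function whose gradient has Lipschitz constant $J$, the terms beyond first order therefore contribute $O(J/\xi)$ per unit time.

**Lemma 5.** *Let $\mu=m\varepsilon$ with $m$ bounded, let $H\ge\xi T$, and let $z=(Z-Z_0)/\delta$ for a constant $Z_0$. Uniformly over policies and schedules,*
$$\big\langle\psi(z)\,(v-V(\theta))\big\rangle=O\Big(\frac{\|\psi\|}{\delta}\Big(\big\langle|\textstyle\sum_iy_i|\big\rangle+\langle dU\rangle+\delta^2\Big)\Big), \tag{7}$$
*and, for some $r\in[0,\langle dU\rangle]$,*
$$\big\langle\varepsilon\phi'(z)-\phi(z)\textstyle\sum_iy_i\big\rangle=r+O\big(\delta^2\langle|y|\rangle+\delta^3\big). \tag{8}$$

*Proof.* The function $k(t)=\int_0^t(v-V(\theta))\,dt'$ is bounded. Apply Dynkin's formula to $k(t)\psi(z)$. The derivative of $k$ gives the left side of (7). The drift of $Z$ and the discards give the first two error terms. The remainder $O(\|\psi\|/(\xi\delta^2))$ and the boundary term $O(\|\psi\|/H)$ are covered by the third.

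For (8), apply Dynkin's formula to a function of $Z$ with derivative $\phi(z)$, and expand to second order. By Lemma 2(ii) and (3), the second-order term is $\varepsilon\phi'(z)+O(\delta^2|y|+\delta^4)$. The remainder is $O(\xi^{-2}\delta^{-2})$, and the boundary term is $O(1/H)$. Because $0<\phi\le1$, a discard lowers the function by between zero and the amount discarded. ∎

We now prove the proposition. It suffices to consider a sequence of intervals, policies, and schedules with $V(\theta)\le V$ and cost $c\omega_0+O(\delta^2)$. By Lemma 1, $m=\mu/\varepsilon$ is bounded.

For each $\xi$, choose a multiple $H\ge\xi T$ of $T$ such that the expected average cost on $(0,H]$ exceeds the long-run cost by at most $1/\xi$. This average cost is at least $c\omega+p\langle S^-\rangle$. Hence $\langle S^-\rangle=O(\delta^2)$. Put $z=Z/\delta$.

*Step 1: preliminary bounds.* Summing (1) over $i$ and averaging gives
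$$\langle S^+\rangle+\langle\Gamma\rangle+\langle dU\rangle=\mu+\langle S^-\rangle+O(1/H)=O(\delta^2).$$
All terms on the left are nonnegative. With Lemma 2, this gives the first three of the bounds
$$\langle dU\rangle,\quad \big\langle|\textstyle\sum_iy_i|\big\rangle,\quad \langle|y|^2\rangle,\quad \langle|R|^2\rangle\ =\ O(\delta^2). \tag{9}$$
For the fourth, let $t'$ be the last maintenance moment of system $i$ before $t$. Then $R_i(t)=-\int_{t'}^ty_i+M_i(t)-M_i(t')$, so
$$\mathbb ER_i(t)^2\le2T\,\mathbb E\int_{t'}^ty_i^2+O(1/\xi).$$
Average this over $t$. The first interval contributes $O(1/H)$.

*Step 2: holding a reserve requires unequal loads.* We claim that, if $\|\psi\|=O(1)$, then
$$\big\langle\psi(z)\big(\textstyle\sum_iu_iy_i-\omega Z\big)\big\rangle=O(\delta^{3/2}). \tag{10}$$
Let $P=\sum_iA_iR_i$. Since $A_i(t-)=1$ when system $i$ is maintained,
$$dP=\Big(\omega Z-\sum_iA_iy_i\Big)dt+\sum_iA_i\,dM_i-dU .$$
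Apply Dynkin's formula to
$$F(Z,P)=\psi(Z/\delta)\,\sqrt\delta\,\sin(P/\sqrt\delta).$$
Its gradient is $O(\delta^{-1/2})$ and has Lipschitz constant $O(\delta^{-3/2})$. By (9), the drift of $Z$ and the discards contribute $O(\delta^{3/2})$. The remainder and the boundary term also contribute $O(\delta^{3/2})$. Therefore
$$\Big\langle\psi(z)\cos(P/\sqrt\delta)\Big(\omega Z-\sum_iA_iy_i\Big)\Big\rangle=O(\delta^{3/2}).$$
Since $|1-\cos x|\le|x|$, removing the cosine changes this average by $O\big(\delta^{-1/2}\langle|P|(|Z|+|y|)\rangle\big)$. This is $O(\delta^{3/2})$ by (9) and the Cauchy–Schwarz inequality. Replacing $A_i$ by $u_i$ changes the average by $O(\langle|\sum_iy_i|\rangle)=O(\delta^2)$. This proves (10).

*Step 3: unequal loads waste output.* If $x=O(\delta)$, then
$$\Gamma_i(y_i)\ge xy_i-\tfrac12w_ix^2-O(\delta^3).$$
Indeed, when $|y_i|>|x|/c_0$ we have $\Gamma_i(y_i)\ge c_0y_i^2\ge xy_i$. Otherwise $y_i=O(\delta)$, and the expansion in Lemma 2(iii) applies.

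Fix $B\ge1$. Let $\chi(z)=z\chi_0(z)$, where $\chi_0$ is smooth, compactly supported, between zero and one, and equal to one on $[-B,B]$. Put $\zeta=\omega_0\delta\chi(z)/(WV)$. Taking $x=\zeta u_i$ and summing over $i$ gives
$$\Gamma\ge\zeta\sum_iu_iy_i-\tfrac12W\zeta^2v-O_B(\delta^3),$$
where the subscript indicates that the constant may depend on $B$.

Multiply by $\phi(z)$ and average. Apply (10) with $\psi=\phi\chi$, and (7) with $\psi=\phi\chi^2$. Using $V(\theta)\le V$ and $\omega=\omega_0+O(\delta^2)$, we obtain
$$\langle\phi\Gamma\rangle\ \ge\ \varepsilon\big\langle\phi\,(2z\chi-\chi^2)\big\rangle-O_B(\delta^{5/2})\ \ge\ \varepsilon\big\langle z^2\phi\,\mathbf 1\{|z|\le B\}\big\rangle-O_B(\delta^{5/2}). \tag{11}$$

*Step 4: the shortfall.* Substitute $\sum_iy_i=S+\Gamma-m\varepsilon$ in (8). Since $S^-\ge-\phi S$, equations (9) and (11) give
$$\langle S^-\rangle\ge\varepsilon\big\langle z^2\phi\,\mathbf 1\{|z|\le B\}-m\phi-\phi'\big\rangle-O_B(\delta^{5/2}).$$
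When $|z|\le B$, the integrand is at least $\eta(m)$ by (2). Elsewhere it is bounded independently of $B$. Also, $\langle\mathbf 1\{|z|>B\}\rangle=O(B^{-2})$ by (9).

By Lemma 2(iv), the cost therefore exceeds $c\omega_0$ by at least
$$p\varepsilon\big(\rho m+\eta(m)-O(B^{-2})-O_B(\delta^{1/2})\big).$$
Use $\rho m+\eta(m)\ge\Psi(\rho)$, let $\xi\to\infty$, and then let $B\to\infty$. No constant depended on $\theta$. ∎

### A.6. Proof of Proposition 2

Constants may now depend on $\theta$. Because $\theta$ is staggered, $v(t)$ is bounded below by a positive constant. The gaps between distinct maintenance moments are also bounded below.

*Step 1: the controlled dynamics.* Each $u_i$ has mean zero over an interval. So $\pi_i$ is periodic and Lipschitz, and it vanishes whenever system $i$ is maintained. Since $\sum_i\alpha_iu_i=0$, the sum $\sum_i\pi_i$ is constant.

The function $\sum_iA_i\pi_i$ is continuous and periodic, with derivative $\omega\sum_i\pi_i-\omega v/V$. Averaging over an interval shows that $\sum_i\pi_i=1$.

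Consequently $\sum_ie_i=0$, and (4) gives $\sum_iy_i=-\beta$. While (4) is in use,
$$dZ=\beta\,dt+dM-dU,\qquad de_i=-\frac{e_i}{\tau}\,dt+d\widetilde M_i-dU_i+\pi_i\,dU, \tag{12}$$
where $d\widetilde M_i=dM_i-\pi_i\,dM$.

Consider one block, and let $t_0$ be the end of its first interval. In Steps 2 and 3 we work on the event $\mathcal G$ of Lemma 4, up to and including any abort time. Integration by parts shows that $\widetilde M_i$ also satisfies (5) when $t-t'\le T$.

*Step 2: tracking errors.* Every system is renewed in $(t_0-T,t_0]$. From that renewal until $t_0$, its relative age is bounded away from one. While it runs at $q_i(\omega)$, its reserve is $O(\Lambda\xi^{-1/2})$ by (5), so it does not reach level $\xi-1$. Hence
$$e(t_0)=O(\Lambda\xi^{-1/2}),\qquad z(t_0)=O(\Lambda\xi^{-1/6}).$$

Let $t_0<t_1<\cdots$ be the distinct maintenance moments from $t_0$ onward. On $[t_k,t_{k+1})$, equation (12) gives $d(e_i/\tau)=d\widetilde M_i/\tau$. Integrating by parts,
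$$\frac{e_i(t)}{\tau(t)}=\frac{e_i(t_k)+\widetilde M_i(t)-\widetilde M_i(t_k)}{\tau(t_k)}+\int_{t_k}^t\frac{\widetilde M_i(t)-\widetilde M_i(t')}{\tau(t')^2}\,dt' .$$
Here $t-t'\le\tau(t')$, so the integrand is $O(\Lambda\xi^{-1/2}\tau(t')^{-3/2})$. If $e(t_k)=O(\Lambda\xi^{-1/2})$, it follows that
$$e(t)=O\big(\Lambda\sqrt{\tau(t)/\xi}\big). \tag{13}$$

In particular, $e(t_{k+1}-)=O(\Lambda\xi^{-3/4})=o(\nu)$. A system $i$ maintained at $t_{k+1}$ has $\pi_i=0$ there, so it discards $\nu+e_i(t_{k+1}-)=O(\nu)$. By (12), $e(t_{k+1})=O(\nu)=o(\xi^{-1/2})$. By induction, (13) holds throughout with one constant, and every discard is $O(\nu)$.

*Step 3: the block is not aborted.* Equation (13) gives $|e|/\tau=O(\Lambda\xi^{-1/4})<\xi^{-1/5}$.

To bound $z$, note that for a drift $d>0$ and a constant $C$,
$$\sup_{x\ge0}\big(C\Lambda\sqrt{x/\xi}-d\,x\big)=\frac{C^2\Lambda^2}{4\xi d}=O\Big(\frac{\delta\varepsilon\Lambda^2}{d}\Big). \tag{14}$$

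While $z>\Lambda$, the drift $\beta$ is at most a negative constant times $\varepsilon\Lambda^2$. Also, $Z$ has no upward jumps. Applying (5), (12), and (14) from the start of such an excursion gives $z\le\Lambda+O(1)$.

While $-2\Lambda<z<a$, we have $\beta\ge\varepsilon\Lambda^3/2$. An excursion below $a$ starts at a value at least $a-O(1/\Lambda)$. This is because the jumps of $Z$ are $O(\nu)$, and because $a\le0$ and $z(t_0)=O(\Lambda\xi^{-1/6})$. Over a period of length $x$, the discards total $O(\nu(1+x))$, and $\nu=o(\varepsilon)$. The same argument therefore gives $z\ge a-O(1/\Lambda)$. Together,
$$a-O(1/\Lambda)\le z\le\Lambda+O(1). \tag{15}$$

Finally, the remaining life of system $i$ satisfies
$$b_i(1-Y_i/\xi)=\nu+\pi_i\delta z+e_i+b_i(1-A_i).$$
Since $\pi_i=O(1-A_i)$, we have $|\pi_i\delta z|\le b_i(1-A_i)/2$ for large $\xi$. Since $\tau\le T(1-A_i)+\xi^{-1/2}$, equation (13) gives $|e_i|\le b_i(1-A_i)/2+O(\Lambda\xi^{-3/4})$. The displayed quantity is thus at least $\nu/2$, which forces $Y_i<\xi-1$.

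By right-continuity, one of the three abort conditions would have to hold at an abort time. We have excluded all three. So for large $\xi$ there is no abort on $\mathcal G$.

*Step 4: the shortfall.* Take averages over the last $\xi$ intervals of the block. The complement of $\mathcal G$ has probability $O(\xi^{-2})$, and $z=O(1/\delta)$ always. Its contribution to every average below is therefore negligible.

Write (4) as $y_i=\omega\alpha_iu_i\delta z/V+\hat y_i$. On $\mathcal G$ we have $\beta=O(\varepsilon\Lambda^3)$ and $y=O(\xi^{-1/5})$. Since $\int dt/\tau=O(\log\xi)$ over one interval, (13) gives $\langle|\hat y|^2\rangle=O(\Lambda^3/\xi)$. Moreover,
$$\sum_i\frac{1}{2w_i}\Big(\frac{\omega\alpha_iu_i\delta z}{V}\Big)^2=\frac{\omega^2}{\omega_0^2}\,\varepsilon z^2\,\frac vV .$$
Lemma 2(iii) and the Cauchy–Schwarz inequality now give
$$\big\langle|\Gamma-\varepsilon z^2v/V|\big\rangle=O\big(\delta\Lambda^{5/2}\xi^{-1/2}+\Lambda^3\xi^{-1}+\delta^2\Lambda^2\xi^{-1/5}\big)=o(\varepsilon).$$
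By (1), $-S=\ell+\Gamma-\varepsilon z^2v/V$ on $\mathcal G$. Hence $\langle S^-\rangle\le\langle\ell\rangle+o(\varepsilon)$.

To bound $\langle\ell\rangle$, use (8). We have $-\sum_iy_i=\beta$ on $\mathcal G$, $\phi\ell=\ell$, and $\langle dU\rangle=O(\nu)=o(\varepsilon)$. Therefore
$$\langle\ell\rangle=\varepsilon\big\langle z^2\phi\,v/V-m\phi-\phi'\big\rangle+o(\varepsilon).$$
Choose $\psi$ equal to $z^2\phi$ on $[-2\Lambda,2\Lambda]$, with $\|\psi\|=O(\Lambda^2)$. By (7), replacing $v/V$ by one changes the average on the right by $O(\Lambda^5\delta)=o(1)$. Equations (2) and (15) then give
$$\langle\ell\rangle=\varepsilon\big(\eta(m)+o(1)\big).$$

The first interval of each block adds $O(1/\xi)$ to the average shortfall. All estimates are uniform in the state at the start of the block, and there are no failure costs. By Lemma 2(iv), the long-run cost is at most
$$c\omega_0+p\varepsilon\big(\rho m+\eta(m)+o(1)\big)=c\omega_0+p\varepsilon\big(\Psi(\rho)+o(1)\big).\qquad∎$$

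### A.7. Proof of Theorem 3

Label the systems so that $\theta_1\le\dots\le\theta_N$, and put $x_i=\sum_{j<i}\alpha_j+\alpha_i/2$. Take variances and covariances with respect to the weights $\alpha_i$.

The $x_i$ are the midpoints of consecutive subintervals of $[0,1]$ with lengths $\alpha_i$. Their mean is $1/2$. Conditioning a uniform random variable on its subinterval gives
$$\operatorname{Var}(x)=\frac1{12}-\sum_i\frac{\alpha_i^3}{12}=V^*.$$
Next,
$$\sum_{i<j}\alpha_i\alpha_j(\theta_j-\theta_i)=\sum_j\alpha_j\theta_j(2x_j-1)=2\operatorname{Cov}(\theta,x),\qquad \sum_{i<j}\alpha_i\alpha_j(\theta_j-\theta_i)^2=\operatorname{Var}(\theta).$$
Subtracting gives
$$V(\theta)=V^*-\operatorname{Var}(\theta-x).$$
For equal weights, this identity is equivalent to the computing formula for Watson's (1961) statistic on the circle.

Thus $V(\theta)\le V^*$, with equality exactly when $\theta_i-x_i$ is constant. That is the stated condition on the gaps. Proposition 1 with $V=V^*$ gives the lower bound over all schedules. Theorem 2 gives the upper bound and the characterization. ∎

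### A.8. Proof of Corollary 1

If two groups have weights differing by $d$ and are maintained half an interval apart, then $V=(1-d^2)/16$. By Theorems 2 and 3, it suffices to find a split with $d^2\le\sum_i\alpha_i^3$, because then $V\ge\frac34V^*$.

Order the weights so that $\alpha_1\ge\dots\ge\alpha_N$, and use the greedy rule. After $k$ systems, let $d_k$ be the difference between the groups and $n_k$ their total weight. Then $d_k=|d_{k-1}-\alpha_k|$. We show by induction that
$$d_k^2n_k\le\sum_{i\le k}\alpha_i^3 .$$

If $d_{k-1}\le\alpha_k$, then $d_k\le\alpha_k\le\alpha_i$ for all $i\le k$, and the inequality follows. Otherwise, using $n_{k-1}\ge d_{k-1}$,
$$d_k^2n_k=d_{k-1}^2n_{k-1}\Big(1-\frac{\alpha_k}{d_{k-1}}\Big)^2\Big(1+\frac{\alpha_k}{n_{k-1}}\Big)\le d_{k-1}^2n_{k-1}.$$
Taking $k=N$ proves the guarantee.

For three identical systems, $V^*=2/27$. Any schedule with at most two distinct moments has $V\le\frac29\cdot\frac14=\frac34V^*$. Proposition 1 then gives tightness. ∎

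### A.9. Proof of Theorem 4

(i) The expected number of failures of system $i$ is $\lambda$ times its expected output at level $\xi-1$. Each unit of that output saves at most $p\le\lambda\kappa_i$ in penalties. Ignoring both this output and the failure costs therefore gives a lower bound on the expected cost of any policy.

Number the maintenance actions in time order, breaking ties in a fixed order. Call the period between actions $k$ and $k+1$ *slot* $k$, and let $g_k\ge0$ be its length. The sequence $(g_k)$ has period $N$, and $g_1+\dots+g_N=T$.

The system renewed by action $k$ can serve slots $k,\dots,k+N-1$. Its shocks form a Poisson process of rate $\lambda$ in cumulative output. So it can deliver an amount $X_k$ before reaching level $\xi-1$, where the $X_k$ are independent Erlang variables with shape $\xi-1$ and rate $\lambda$.

Given the $X_k$, the smallest shortfall over a finite horizon is the value of a transportation problem with supplies $X_k$ and demands $Dg_k$. The earliest-deadline rule solves it. To see this, take an optimal allocation and process the slots in order.

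- If a slot has unmet demand while an available supply has not been used up, move that supply to this slot.
- If a slot draws on one supply while another with an earlier deadline has not been used up, use the latter instead. Any later use of the latter can be reassigned to the former.

Neither change increases the shortfall, and the changes lead to the allocation of the stated policy. That policy is non-anticipating, is feasible because $\bar s\ge D$, and causes no failures. It therefore attains the lower bound.

(ii) The value of the transportation problem over a fixed number of slots is convex in $(g_1,\dots,g_N)$, because it is the value of a linear program as a function of its right-hand side. Taking expectations and a limit superior preserves convexity.

A cyclic shift of the gaps only changes the beginning and end of the horizon. This changes the expected total shortfall by a bounded amount. The long-run shortfall rate is thus convex and cyclically symmetric on the simplex $\{g\ge0:\sum_kg_k=T\}$.

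Averaging over cyclic shifts shows that the center of the simplex, which is equal spacing, is a minimizer. A convex function on a simplex is maximized at a vertex. All vertices have the same value and correspond to synchronization.

(iii) Under synchronization, the lost fraction is $\mathbb E(1-G_n/n)^+$, where $G_n$ is Erlang with shape $n$ and rate one. This equals
$$\mathbb P(G_n\le n)-\mathbb P(G_{n+1}\le n)=\frac{n^n\exp(-n)}{n!}.$$

Under equal spacing, put $g=T/N$ and $\zeta_k=X_k/D-g$. The $\zeta_k$ are independent, with mean zero and variance $g^2/(\xi-1)$. Let $B_k$ be the time beyond the end of slot $k$ for which the supplies numbered $k$ or lower keep serving demand. Then
$$B_k=\min\big\{(B_{k-1}+\zeta_k)^+,\ T-g\big\}.$$
The idle time in slot $k$ is $\iota_k=(B_{k-1}+\zeta_k)^-$. Put $o_k=(B_{k-1}+\zeta_k-T+g)^+$. Then
$$B_k=B_{k-1}+\zeta_k+\iota_k-o_k,\qquad B_k^2+2(T-g)\,o_k\le(B_{k-1}+\zeta_k)^2 .$$

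The variables $B_k$ are bounded, and $\zeta_k$ is independent of $B_{k-1}$. The first relation shows that $\iota_k$ and $o_k$ have the same long-run mean. The second bounds this mean by $g^2/(2(T-g)(\xi-1))$. Dividing by $g$ and using $T-g=(N-1)g$ gives the result. ∎
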